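# Social learning under heterogeneous preferences: convergence and long-run minimax regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation in an infinite population with finitely many types and finitely many risky alternatives, whose expected payoffs lie in $(0,1)$. Each individual observes one other individual of unknown type per round. For two types and two alternatives, Ertner (2022) determined which of Schlag's dominant rules for extreme payoffs minimize maximum regret from one round to the next, and left the long run open.

We solve the long-run problem among all imitating rules that treat the alternatives symmetrically. If the types have at most $K$ different favorite alternatives, the minimax long-run average regret is $(K-1)/(1+\sqrt{K-1})^2$. It is attained by the Proportional Reviewing Rule, by the randomized Proportional Imitation Rule and by their mixtures. Under these rules the population approaches the maximizers of a Nash product whenever every alternative is played initially. We also determine which dominant rules for extreme payoffs always yield long-run payoffs that are the same for all such starting states.

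## 1 Introduction

This paper is about where imitation leads when individuals do not share the same tastes. We use the model of Ertner (2022), who adds a second type to the model of Schlag (1998), and we allow any finite number of types and alternatives.

Their example of restaurant choice illustrates the question. After each meal a guest reads one anonymous review and decides whether to try the reviewer's restaurant. If tastes differ, a restaurant that is ideal for a minority can lose all of its guests. We ask how large the lasting loss can be and which way of reacting to reviews keeps it smallest.

Ertner (2022) shows that no strictly improving rule exists once there are two types. He then studies the dominant rules of the homogeneous setting, in their version for extreme payoffs. He proves convergence when both types prefer the same alternative. He also shows that maximum regret to the next round is minimized by the mixtures of the randomized Proportional Imitation Rule ($\rho$-PIR) and the Proportional Reviewing Rule (PRR). Convergence under opposed preferences is observed there only in simulations, and minimax regret at the point of convergence is proposed for further research.

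Our main result, Proposition 4, gives the long-run minimax regret among all imitating rules that treat the alternatives symmetrically. The worst case is taken over decision problems with expected payoffs in $(0,1)$ and over starting states in which every alternative is played. With at most $K$ favorite alternatives, the value for the population average is

$$\frac{K-1}{(1+\sqrt{K-1})^2},$$

which is $1/4$ in Ertner's setting. For a single type with population share $\lambda$ the value is $1-\lambda$. For $K\ge2$ and under either criterion, a rule for extreme payoffs is optimal exactly if it is strictly improving in the homogeneous setting and never switches after the highest payoff.

To obtain this we settle the question of convergence for the dominant rules for extreme payoffs. Apart from the Proportional Observation Rule, which is easily treated separately, the answer is as follows.

- With two alternatives, each of these rules has a globally attracting rest point, for any number of types that are not all indifferent.
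- With three or more alternatives, long-run payoffs are always independent of the starting state exactly if the rule never switches when both payoffs are maximal, or never switches when both are minimal.

An example shows that global attraction does not extend to all homogeneously strictly improving rules, although the simulations suggested this.

We turn to related work. Besides Ertner (2022), the closest paper is Hedlund and Oyarzun (2018). They study imitation between two types with a comparison signal and show that either uniform adoption or incomplete learning by both types results. Masuda and Redner (2011) and Zimmaro et al. (2023) study rest points and their stability in a continuous-time analogue of PRR with two types and two opinions. Equations of the same form as those of PRR appear in the ecological lottery model of Muko and Iwasa (2000). Urbano Arellano and Wang (2023) analyze global imitation dynamics when contexts are redrawn in every round, whereas our types are permanent.

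Some of our tools are classical. The Nash product is a known criterion for mixing public alternatives (Bogomolnaia et al., 2005). Our Lyapunov function is the objective of rate-distortion theory (Blahut, 1972) and of rational inattention (Matějka and McKay, 2015). What we add is that a round of imitation decreases it. For two alternatives we use the usual sandwich argument for monotone maps (see Hirsch and Smith, 2005), and the work lies in proving uniqueness.

Sections 2 and 3 describe the model and the rules. Section 4 gives the dynamics and section 5 the rest points. Section 6 treats convergence, section 7 finds the optimal rules and section 8 concludes. The longer derivations are in the appendix.

## 2 Model setting

There is a finite set $A$ of $m\ge2$ alternatives and a finite set $I$ of types with shares $\lambda_i>0$ that sum to one. We write $\mathbb E[\xi]=\sum_i\lambda_i\xi_i$ for an average over types.

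Alternative $C$ gives type $i$ a random payoff with finite support in $[0,1]$ and mean $p_{iC}$. Draws are independent. We assume throughout that $p_{iC}\in(0,1)$. The shares and the payoff distributions make up a *decision problem*.

The population is infinite. In each round every individual plays an alternative and observes her own payoff. She also observes the alternative and the payoff of one individual drawn uniformly from the whole population.

A *state* $z$ lists the fractions $z_{iC}$ of type $i$ who play $C$. We define

$$x_C=\sum_i\lambda_iz_{iC},\qquad \pi_i=\sum_Cz_{iC}p_{iC},\qquad q=\mathbb E[\pi],\qquad q_C=\frac1{x_C}\sum_i\lambda_iz_{iC}p_{iC}.$$

These are the share of $C$, the payoff of type $i$, the average payoff and, if $x_C>0$, the average payoff of those who play $C$. A starting state is *admissible* if $x_C>0$ for all $C$. The state in which everyone plays $C$ is the *$C$ corner*.

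## 3 Concepts

The notions in this section are taken from Schlag (1998) and Ertner (2022).

### 3.1 Behavioral rules

An *imitation rule* is a function $F:[0,1]^2\to[0,1]$. An individual with payoff $y$ who observes payoff $w$ adopts the observed alternative with probability $F(y,w)$ and otherwise keeps her own. The rule does not depend on the names of the alternatives, and everyone uses the same rule. Put

$$a=F(1,1),\qquad b=F(0,1),\qquad c=F(1,0),\qquad d=F(0,0),$$

$$f(y,w)=a\,yw+b\,(1-y)w+c\,y(1-w)+d\,(1-y)(1-w).$$

If $F=f$, we speak of a *rule for extreme payoffs*. When all payoffs lie in $\{0,1\}$, any $F$ generates the same dynamics as its associated $f$. The function $f$ is affine in each argument, and

$$f(y,w)-f(w,y)=(b-c)(w-y).\tag{1}$$

### 3.2 Improving and dominant rules

A rule for extreme payoffs is strictly improving in the homogeneous setting if $b>c$. It is *dominant* if $b=1$ and $c=0$. In this paper a dominant rule is always a rule for extreme payoffs. The dominant rules are the mixtures of the following four.

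| Rule | $(a,d)$ | $f(y,w)$ |
|---|---|---|
| Randomized Proportional Imitation ($\rho$-PIR) | $(0,0)$ | $(1-y)w$ |
| Proportional Reviewing (PRR) | $(0,1)$ | $1-y$ |
| Proportional Observation (POR) | $(1,0)$ | $w$ |
| Randomized Reverse Proportional Imitation | $(1,1)$ | $1-y(1-w)$ |

Sections 4 to 6 concern rules for extreme payoffs only.

## 4 Population dynamics

A prime denotes the next round. We count outflow and inflow, including meetings between two players of the same alternative, which cancel. As $f$ is affine in each argument,

$$z'_{iC}=\bigl(1-f(p_{iC},q)\bigr)z_{iC}+\sum_j\lambda_jz_{jC}\,f(\pi_i,p_{jC}).\tag{2}$$

The last sum equals $x_Cf(\pi_i,q_C)$ if $x_C>0$. For the vector $z_C=(z_{iC})_i$, equation (2) reads $z_C'=J_C(\pi)z_C$. Here $J_C(\pi)$ is the nonnegative matrix given by

$$(J_C(\pi)\zeta)_i=\bigl(1-f(p_{iC},q)\bigr)\zeta_i+\sum_j\lambda_j\zeta_jf(\pi_i,p_{jC}),\qquad q=\mathbb E[\pi].\tag{3}$$

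Averaging (2) over types and using (1) gives

$$x_C'=x_C\bigl(1+(b-c)(q_C-q)\bigr).\tag{4}$$

If $b>0$, then $f>0$ on $(0,1)^2$. From an admissible starting state, all $z_{iC}$ are then positive in every later round.

## 5 Stationarity

In this section $b>c$. Define

$$\theta(q)=1-\frac{f(1,q)}{f(0,q)}\le1,\qquad\text{so that}\qquad f(y,q)=f(0,q)\bigl(1-\theta(q)y\bigr).$$

For $\theta\le1$ and $x$ in the simplex $\Delta(A)$ let

$$u_{iC}=\frac1{1-\theta p_{iC}},\qquad U_i(x)=\sum_Cx_Cu_{iC},\qquad z^\theta_{iC}(x)=\frac{x_Cu_{iC}}{U_i(x)},$$

$$W_\theta(x)=\sum_i\lambda_i\log U_i(x).$$

Thus $W_\theta$ is the logarithm of a Nash product, and it is concave. Finally let

$$G_C(\pi)=\sum_i\lambda_i\frac{p_{iC}-\pi_i}{1-\theta(q)p_{iC}},\qquad q=\mathbb E[\pi].$$

**Definition 1.** A rest point is *saturated* if $G_C(\pi)\le0$ for all $C$.

**Lemma 1.** *Let $z$ be a rest point with $\theta=\theta(q)>0$. Then $z=z^\theta(x)$ and $U_i(x)=1/(1-\theta\pi_i)$. The vector $x$ maximizes $W_\theta$ on the face of $\Delta(A)$ spanned by the alternatives played, and $G_C(\pi)=0$ for these alternatives. It maximizes $W_\theta$ on $\Delta(A)$ if and only if $z$ is saturated.*

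*Proof.* By (4), $q_C=q$ whenever $x_C>0$. So (2) gives $z_{iC}(1-\theta p_{iC})=x_C(1-\theta\pi_i)$ for all $i$ and $C$. Solving for $z_{iC}$ and summing over $C$ proves the first claim. It follows that

$$\frac{\partial W_\theta}{\partial x_C}=\sum_i\lambda_i\frac{u_{iC}}{U_i(x)}=1+\theta G_C(\pi).\tag{5}$$

If $x_C>0$, this equals $\sum_i\lambda_iz_{iC}/x_C=1$. The other claims are now the first-order conditions for maximizing a concave function. $\square$

The sign of $G_C$ decides whether $C$ spreads.

**Lemma 2.** *Let $c=0<b$ and $ad\le b^2$. For $\pi\in(0,1)^I$ put $\theta=\theta(q)$ and $\zeta_i=(1-\theta\pi_i)/(1-\theta p_{iC})>0$. Then every coordinate of $J_C(\pi)\zeta-\zeta$ has the sign of $G_C(\pi)$.*

*Proof.* Write $G=G_C(\pi)$. Direct calculation gives $\mathbb E[\zeta]=1+\theta G$ and $\sum_j\lambda_j\zeta_jp_{jC}=q+G$. Hence

$$\sum_j\lambda_j\zeta_jf(\pi_i,p_{jC})=f(\pi_i,q)+G\bigl[f(\pi_i,1)-(1-\theta)f(\pi_i,0)\bigr].$$

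Also $f(p_{iC},q)\zeta_i=f(\pi_i,q)$. Therefore

$$(J_C(\pi)\zeta-\zeta)_i=G\bigl[a\pi_i+(1-\pi_i)\bigl(b-(1-\theta)d\bigr)\bigr].$$

The bracket is positive because $(1-\theta)d=adq/(bq+d(1-q))<b$. $\square$

## 6 Convergence and stability

### 6.1 Any number of alternatives

We begin with two families of rules:

$$\text{(I)}\quad a=c=0<b,\qquad\qquad\text{(II)}\quad b=1,\quad c=d=0,\quad 0<a<1.$$

In both families $\theta(q)$ is the constant $\theta=1-a>0$. Together they contain every dominant rule with $ad=0$ except POR. With $0\log0=0$, define the continuous function

$$V(z)=\sum_{i,C}\lambda_iz_{iC}\log\frac{\lambda_iz_{iC}(1-\theta p_{iC})}{x_C}.$$

Up to a constant, $V$ is the mutual information between type and choice plus the population average of $\log(1-\theta p_{iC})$.

**Lemma 3.** *Under a rule of family (I) or (II), $V(z')<V(z)$ unless $z$ is a rest point.*

The proof is in appendix A.1.

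**Proposition 1.** *Consider a rule of family (I) or (II) and an admissible starting state. Every limit point of $z^t$ is a saturated rest point, and so equals $z^\theta(x)$ for a maximizer $x$ of $W_\theta$ on $\Delta(A)$. The payoff vector $\pi^t$ converges, and its limit does not depend on the starting state. If the maximizer is unique, then $z^t$ converges too.*

*Proof.* The sequence $V(z^t)$ is nonincreasing and bounded. By continuity, every limit point $z$ satisfies $V(z')=V(z)$, so it is a rest point. Compactness then gives $z^{t+1}-z^t\to0$.

As the logarithm is strictly concave, all maximizers of $W_\theta$ on a given face have the same vector $(U_i)_i$. By Lemma 1, only finitely many payoff vectors therefore occur at rest points. The bounded sequence $\pi^t$ has finitely many limit points and its steps tend to zero. Hence it converges to some $\pi^*$.

Suppose that $G_C(\pi^*)>0$ for some $C$. By Lemma 2 and continuity, there are a positive vector $\zeta$, a number $\gamma>1$ and a round $t_0\geq1$ such that $J_C(\pi^t)\zeta\ge\gamma\zeta$ for all $t\ge t_0$. Choose $\eta>0$ with $z_C^{t_0}\ge\eta\zeta$. The matrices are nonnegative, so $z_C^t\ge\eta\gamma^{t-t_0}\zeta$ for all $t\ge t_0$. This is impossible.

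Thus all limit points are saturated. By Lemma 1 they correspond to maximizers on $\Delta(A)$, and these determine $\pi^*$. $\square$

### 6.2 Two alternatives

Let $A=\{T,B\}$ and write $\chi_i=p_{iT}$, $\mu_i=p_{iB}$ and $z_i=z_{iT}$. For a dominant rule other than POR,

$$\theta(q)=1-\frac{aq}{q+d(1-q)}\in(0,1].\tag{6}$$

If $ad>0$, then $\theta(q)<1$ and $\theta'(q)<0$. The Nash product that a rest point maximizes then depends on the rest point itself. With two alternatives this does not destroy uniqueness.

**Lemma 4.** *Let $m=2$ and $\chi\ne\mu$. Under a dominant rule other than POR there is at most one saturated rest point.*

The proof is in appendix A.2.

**Proposition 2.** *Let $m=2$ and $\chi\neq\mu$. Under a dominant rule other than POR there is exactly one saturated rest point. It is asymptotically stable and attracts every admissible starting state. The convergence is uniform on a neighborhood of it.*

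*Proof.* The dynamics can be written as $z_i'=(1-z_i)\alpha_i(z)+z_i(1-\beta_i(z))$, where

$$\alpha_i(z)=\sum_j\lambda_jz_jf(\mu_i,\chi_j),\qquad\beta_i(z)=\sum_j\lambda_j(1-z_j)f(\chi_i,\mu_j).$$

Both $\alpha_i$ and $1-\beta_i$ are nondecreasing in $z$, and $\alpha_i\le x_T\le1-\beta_i$. So the map $z\mapsto z'$ preserves the coordinatewise order.

If the $B$ corner is saturated, put $\underline z=0$. Otherwise $G_T(\mu)>0$, and we put $\underline z=\eta\zeta$ with $\zeta$ from Lemma 2. For all small $\eta>0$, that lemma and the continuity of $J_T$ give $\underline z'\ge\underline z$. Define $\overline z$ in the same way at the $T$ corner, so that $\overline z'\le\overline z$. For small $\eta$ we have $\underline z\le\overline z$.

The orbits of $\underline z$ and $\overline z$ are monotone and converge to rest points in the order interval $[\underline z,\overline z]$. Every rest point in this interval is saturated. For corners this holds by construction, and for all other rest points by Lemma 1. By Lemma 4 the two limits are the same point $z^*$, which does not depend on $\eta$.

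All orbits that start in $[\underline z,\overline z]$ lie between these two orbits, so they converge to $z^*$ uniformly. For small $\eta$ the interval is a neighborhood of $z^*$ in $[0,1]^I$. Together with continuity this gives asymptotic stability. Finally, an admissible state lies in $(0,1)^I$ after one round, and hence in the interval if $\eta$ is small enough. $\square$

If all types prefer the same alternative, then its corner is saturated. So for expected payoffs in $(0,1)$, Proposition 2 and the next remark contain Ertner's convergence result.

**Remark (POR).** Let $\bar p_C=\sum_i\lambda_ip_{iC}$. Under POR and for any $m$, equation (2) gives

$$x_C'q_C'=(1-q+\bar p_C)\,x_Cq_C.$$

Taking ratios shows that, from an admissible start, every alternative whose $\bar p_C$ is not maximal dies out. If several alternatives are maximal, then every state in which all types play the same mixture of them is a rest point.

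**Example.** Dominance cannot be weakened to $b>c$ in Proposition 2. The rule $(a,b,c,d)=(1,\frac12,0,0)$ has $\theta=-1$. Take two types of equal size with $\chi=(\frac34,\frac14)$ and $\mu=(\frac14,\frac34)$. Then $G_T(\mu)=G_B(\chi)=-\frac2{35}$. By Lemma 2, the Jacobians $J_T(\mu)$ and $J_B(\chi)$ at the two corners have spectral radius below one. Both corners are therefore asymptotically stable.

### 6.3 Three or more alternatives

**Proposition 3.** *Let $m\ge3$. For every dominant rule with $ad>0$ there is a decision problem with three types that has two asymptotically stable rest points with different average payoffs.*

The construction is in appendix A.3. Every neighborhood of a rest point contains admissible states. Moreover, payoffs are constant if $m=2$ and $\chi=\mu$. Propositions 1 to 3 thus give the following.

**Corollary 1.** *Fix $m$ and a dominant rule other than POR. The payoff vector converges in every decision problem, with the same limit for all admissible starting states, if and only if $m=2$ or $ad=0$.*

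## 7 Optimal rules

We now admit all imitation rules. The regret of type $i$ in round $t$ is $r_i^t=\max_Cp_{iC}-\pi_i^t$.

**Definition 2.** A decision problem has *at most $K$ favorites* if some set of $K$ alternatives contains a best alternative of every type.

Fix $m$. We consider two criteria,

$$R_K(F)=\sup\ \limsup_{t\to\infty}\mathbb E[r^t],\qquad\qquad R^\lambda(F)=\sup\ \limsup_{t\to\infty}r_1^t.$$

The first supremum is over problems with at most $K$ favorites. The second is over problems in which type 1 has share $\lambda$. Both also range over admissible starting states. The choice $K=m$ places no restriction on preferences.

**Proposition 4.** *Let $2\le K\le m$ and $0<\lambda<1$. Every imitation rule $F$ satisfies*

$$R_K(F)\ge\frac{K-1}{(1+\sqrt{K-1})^2}\qquad\text{and}\qquad R^\lambda(F)\ge1-\lambda.$$

*Both inequalities are strict unless $a=c=0<b$. Both are equalities for every rule for extreme payoffs with $a=c=0<b$. In particular, under either criterion the optimal dominant rules are exactly the mixtures of $\rho$-PIR and PRR.*

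We prove the upper and the lower bound in turn. Put

$$s=\frac{\sqrt{K-1}}{1+\sqrt{K-1}}.$$

Then the first bound is $s^2$, and $(K-1)(1-s)^2=s^2$.

### 7.1 Upper bound

Take a rule for extreme payoffs with $a=c=0<b$, so that $\theta=1$. Let $\pi$ be the limit given by Proposition 1, and let $r_i$ be the limiting regret. Saturation and (5) give

$$\sum_i\lambda_i\frac{1-\pi_i}{1-p_{iC}}\le1\qquad\text{for all }C.\tag{7}$$

Define $\tau_i\ge0$ by

$$1+\tau_i=\frac{1-\pi_i}{1-\max_Cp_{iC}},\qquad\text{so that}\qquad r_i=(1-\pi_i)\frac{\tau_i}{1+\tau_i}.$$

Applying (7) to a best alternative of type $i$ gives $\lambda_i(1+\tau_i)\le1$. Hence $r_i\le1-\lambda_i$, and so $R^\lambda(F)\le1-\lambda$.

Next, sum (7) over a set of $K$ alternatives as in Definition 2. For type $i$, one of the $K$ fractions equals $1+\tau_i$ and each of the others is at least $1-\pi_i$. Thus $1+\mathbb E[\tau]+(K-1)(1-q)\le K$, that is,

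$$\mathbb E[\tau]\le(K-1)q.$$

For every $\tau\ge0$ we have

$$s^2+(1-s)^2\tau-\frac{\tau}{1+\tau}=\frac{\bigl(s-(1-s)\tau\bigr)^2}{1+\tau}\ge0.$$

Therefore $r_i\le s^2(1-\pi_i)+(1-s)^2\tau_i$, and

$$\mathbb E[r]\le s^2(1-q)+(1-s)^2(K-1)q=s^2 .$$

### 7.2 Lower bound

We use only problems with payoffs in $\{0,1\}$, so that (2) applies to every imitation rule.

Suppose first that $b\le c$. Let all types have mean $\eta$ at one alternative $C$ and mean $1-\eta$ at all others, with $\eta$ small. Then $q_C\le q$, so by (4) the share $x_C$ never falls. Starting close to the $C$ corner shows that $R_K(F)=R^\lambda(F)=1$.

Now let $b>c$. Number the alternatives $0,\dots,m-1$ and fix $1\le k\le m-1$ and $p,q\in(0,1)$. Consider the following auxiliary parameters, in which we temporarily allow means of 0 and 1.

- Type 0 has share $q$ and mean 1 at alternative 0.
- Each type $j\in\{1,\dots,k\}$ has share $(1-q)/k$ and mean $p$ at alternative $j$.
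- All other means are 0.

At the 0 corner we have $\pi=(1,0,\dots,0)$ and the average payoff is $q$. Each type $j\ge1$ has regret $p$ there. Put

$$\omega_k(p)=\frac p{1+(k-1)(1-p)},$$

which is strictly increasing in $p$.

**Lemma 5.** *Suppose that $\omega_k(p)<q$, or that $\omega_k(p)=q$ and $(a,c)\ne(0,0)$. Then at the 0 corner every matrix $J_j(\pi)$ with $j\ne0$ has spectral radius below one.*

*Proof.* Suppose that $J_j(\pi)$ has spectral radius $1+\gamma$ with $\gamma\ge0$. By the Perron–Frobenius theorem this is an eigenvalue with an eigenvector $\zeta\ge0$. Normalize it by $\mathbb E[\zeta]=1$ and put $w=\sum_i\lambda_i\zeta_ip_{ij}$. By (3),

$$\bigl(\gamma+f(p_{ij},q)\bigr)\zeta_i=f(\pi_i,w)\qquad\text{for all }i.\tag{8}$$

Averaging and using (1) gives $\gamma=(b-c)(w-q)$, so $w\ge q$. If $j>k$ then $w=0$, which is a contradiction. So let $j\le k$.

The right-hand side of (8) is the same for all types $1,\dots,k$. Moreover $f(p,q)\ge(1-p)f(0,q)$ and $f(0,q)>0$. Hence $\zeta_i\ge(1-p)\zeta_j$ for all $i\in\{1,\dots,k\}\setminus\{j\}$. The normalization now gives

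$$1\ge q\zeta_0+\lambda_j\zeta_j\bigl(1+(k-1)(1-p)\bigr).$$

Consequently

$$q\le w=p\lambda_j\zeta_j\le(1-q\zeta_0)\,\omega_k(p).$$

This is impossible if $\omega_k(p)<q$. If $\omega_k(p)=q$, it forces $w=q$ and $\zeta_0=0$. Then (8) for $i=0$ gives $aq+c(1-q)=0$, so $a=c=0$, contrary to the assumption. $\square$

In the coordinates $(z_j)_{j\ne0}$, the Jacobian of the dynamics at the 0 corner is block diagonal with blocks $J_j(\pi)$. Its spectral radius is continuous in the parameters. Whenever it is below one, we can therefore move all means slightly into $(0,1)$ and keep the corner asymptotically stable.

The resulting problem has at most $k+1$ favorites, and admissible states near the corner converge to it. The limiting regret of type 1 is as close to $p$ as we like, and the limiting average regret is as close to $(1-q)p$ as we like. We apply this twice.

- For $R_K$, take $k=K-1$ and $q=1-s$. Then $\omega_k(s)=q$. Lemma 5 applies to every $p<s$, which gives $R_K(F)\ge s^2$.
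- For $R^\lambda$, take $k=1$ and $q=1-\lambda$. Then $\omega_1(1-\lambda)=q$. Lemma 5 applies to every $p<1-\lambda$, which gives $R^\lambda(F)\ge1-\lambda$.

If $(a,c)\neq(0,0)$, the spectral radius is below one at the threshold value of $p$ itself. By continuity it is also below one for slightly larger $p$, so both inequalities are strict. This completes the proof of Proposition 4. $\square$

For $K=2$ the lower bound needs only two types. So $1/4$ is also the exact value in the original model with two types and two alternatives.

## 8 Conclusion

The mixtures of $\rho$-PIR and PRR, which Ertner (2022) selected among the dominant rules by a short-run criterion, also minimize maximum regret in the long run. They do so among all imitation rules and for any finite number of types and alternatives. The minimax average regret depends only on the number of favorites. The bound of section 7.1 also holds for $K=1$, so regret under these rules vanishes when the types share a best alternative.

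Our lower bound concerns symmetric rules that imitate and that use a single observation. Rules that experiment or use larger samples are not covered. We have also not determined the speed of convergence, or which imitation rules with $a=c=0<b$ are optimal besides those for extreme payoffs.

## A Appendix

### A.1 Proof of Lemma 3

In both families $f(y,w)=(1-\theta y)h(w)$ with $h(w)=bw+d(1-w)\in[0,1]$. Put $\ell_{iC}=1-\theta p_{iC}\in(0,1)$ and $\psi(\xi)=\xi\log\xi$. For $n\in\mathbb R_+^I$ let $|n|=\sum_in_i$ and

$$H(n)=\sum_i\psi(n_i)-\psi(|n|),$$

$$\Phi_C(n)=H(n)+\sum_in_i\log\ell_{iC}=\sum_i\frac{\psi(\ell_{iC}n_i)}{\ell_{iC}}-\psi(|n|).$$

Both functions are homogeneous of degree one. By the log-sum inequality they are subadditive. With $n_C=(\lambda_iz_{iC})_i$ we have $V(z)=\sum_C\Phi_C(n_C)$.

*Step 1: reduction to pairs.* Unplayed alternatives remain unplayed, so we omit them. Define

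$$\nu_C=n_C/x_C,\qquad e_C=(\ell_{iC}\nu_{C,i})_i,\qquad l_C=|e_C|=1-\theta q_C,\qquad h_C=h(q_C),$$

and the nonnegative vectors

$$e_{CD}=(1-h_D)e_C+h_Ce_D,\qquad\nu_{CD}=\nu_C-e_C+e_{CD}.$$

Equation (2) says that $n_C'=\sum_Dx_Cx_D\nu_{CD}$. Note that $\nu_{CC}=\nu_C$. Subadditivity gives

$$V(z')-V(z)\le\sum_{\{C,D\}}x_Cx_D\Delta_{CD},$$

where the sum is over unordered pairs of distinct alternatives and

$$\Delta_{CD}=\Phi_C(\nu_{CD})+\Phi_D(\nu_{DC})-\Phi_C(\nu_C)-\Phi_D(\nu_D).$$

If $e_{CD}=e_C$ for all $C$ and $D$, then $z$ is a rest point. So it suffices to show that $\Delta_{CD}\le0$, with strict inequality if $e_{CD}\neq e_C$.

*Step 2: reduction to a scalar inequality.* Put $\varepsilon=h_Cl_D-h_Dl_C$. By (1), $\varepsilon=b(q_C-q_D)\in(-1,1)$. We have

$$|e_{CD}|=l_C+\varepsilon,\qquad|e_{DC}|=l_D-\varepsilon,\qquad|\nu_{CD}|=1+\varepsilon,\qquad|\nu_{DC}|=1-\varepsilon.$$

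Since $\ell_{iC}\nu_{CD,i}=(1-\ell_{iC})e_{C,i}+\ell_{iC}e_{CD,i}$, strict convexity of $\psi$ gives

$$\Phi_C(\nu_{CD})-\Phi_C(\nu_C)\le\sum_i\bigl[\psi(e_{CD,i})-\psi(e_{C,i})\bigr]-\psi(1+\varepsilon),$$

with strict inequality if $e_{CD}\ne e_C$. The same holds with $C$ and $D$ exchanged and $-\varepsilon$ in place of $\varepsilon$. Subadditivity also gives

$$H(e_{CD})+H(e_{DC})\le H(e_C)+H(e_D).$$

Combining the three inequalities, we find $\Delta_{CD}\le\Xi$, strictly if $e_{CD}\ne e_C$, where

$$\Xi=\psi(l_C+\varepsilon)+\psi(l_D-\varepsilon)-\psi(l_C)-\psi(l_D)-\Psi,\qquad\Psi=\psi(1+\varepsilon)+\psi(1-\varepsilon)\ge\varepsilon^2 .$$

*Step 3: $\Xi\le0$.* By symmetry we may assume $\varepsilon\ge0$.

In family (I), $\varepsilon=b(l_D-l_C)$ with $b\le1$. The numbers $l_C+\varepsilon$ and $l_D-\varepsilon$ thus lie in $[l_C,l_D]$ and have sum $l_C+l_D$. Convexity gives $\Xi\le-\Psi\le0$.

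In family (II), $l_D=l_C+\theta\varepsilon$ and $l_C\ge a$. Hence $l_C+\varepsilon=l_D+a\varepsilon$ and $l_D-\varepsilon=l_C-a\varepsilon$. For $l\ge a$ and $|\xi|<1$, convexity and $\psi(1)=0$ give

$$\psi(l+a\xi)-\psi(l)=a\xi\log l+l\,\psi(1+a\xi/l)\le a\xi\log l+a\psi(1+\xi).$$

Applying this to $(l,\xi)=(l_D,\varepsilon)$ and to $(l_C,-\varepsilon)$ yields

$$\Xi\le a\varepsilon\log\frac{l_D}{l_C}-\theta\Psi\le\frac{a\theta\varepsilon^2}{l_C}-\theta\varepsilon^2\le0.\qquad\square$$

### A.2 Proof of Lemma 4

Write $x=x_T$ and $\delta=\chi-\mu\neq0$. For $\theta>0$ the function $W_\theta$ is strictly concave in $x$. It has a unique maximizer $x(\theta)$, which is continuous in $\theta$. By Lemma 1, a saturated rest point is determined by its value of $\theta(q)$. If $ad=0$, this value is constant and we are done.

Let $ad>0$. For $\theta\in(0,1)$ let $Q(\theta)$ be the average payoff in the state $z^\theta(x(\theta))$. We claim that

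$$\frac{Q(\theta)}{1-\theta}\quad\text{is strictly increasing on }(0,1).\tag{9}$$

The claim proves the lemma. Indeed, by (6) a saturated rest point with average payoff $q$ satisfies

$$\frac{Q(\theta(q))}{1-\theta(q)}=\frac{q+d(1-q)}a .$$

By (9) the left-hand side is strictly decreasing in $q$, while the right-hand side is nondecreasing. So $q$ is unique.

To prove (9), we suppress type indices and put

$$\kappa=x\mu+(1-x)\chi,\qquad M=1-\theta\kappa,\qquad v=\delta/M.$$

Then $dW_\theta/dx=\theta\,\mathbb E[v]$. In the state $z^\theta(x)$ we have

$$z=\frac{x(1-\theta\mu)}M=x+\theta x(1-x)v,\qquad\pi=\mu+z\delta,\qquad1-\theta\pi=\frac{(1-\theta\chi)(1-\theta\mu)}M.\tag{10}$$

At $x=0$ and at $x=1$, $\mathbb E[v]$ is a rational function of $\theta$. So finitely many points cut $(0,1)$ into open intervals, on each of which $x(\theta)$ is always 0, always 1 or always interior. As $Q$ is continuous, it suffices to treat each interval. In the first two cases $Q$ is a positive constant and (9) is clear.

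In the third case $\mathbb E[v]=0$, and $x(\theta)$ is smooth by the implicit function theorem. Let a dot denote $d/d\theta$. Differentiating $\mathbb E[v]=0$ and the formula for $z$ gives

$$\theta\dot x=\frac{\mathbb E[v\kappa/M]}{\mathbb E[v^2]},\qquad\dot z=\frac{\dot x(1-\theta\chi)(1-\theta\mu)+x(1-x)\delta}{M^2}.$$

By (10) and $\mathbb E[v]=0$,

$$\dot Q=\mathbb E[\delta\dot z]=\dot x\,\mathbb E[v(1-\theta\pi)]+x(1-x)\mathbb E[v^2]\ge-\theta\dot x\,\mathbb E[v\pi].$$

Put $Y=(1-\theta)\kappa/M\in(0,1)$. The Cauchy–Schwarz inequality yields

$$(1-\theta)\dot Q\ge-\frac{\mathbb E[vY]\,\mathbb E[v\pi]}{\mathbb E[v^2]}\ge-\sqrt{\mathbb E[Y^2]\,\mathbb E[\pi^2]}>-\sqrt{\mathbb E[Y]\,Q}.$$

It remains to bound $\mathbb E[Y]$. We have $\kappa=\mu+x\delta+(1-2x)\delta$ and $\mathbb E[\delta/M]=0$. Also $M\ge1-\theta$, and $(z-x)\delta\ge0$ by (10). Hence

$$\mathbb E[Y]=\mathbb E\Bigl[\frac{1-\theta}M(\mu+x\delta)\Bigr]\le\mathbb E[\mu+x\delta]\le\mathbb E[\mu+z\delta]=Q.$$

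Thus $(1-\theta)\dot Q+Q>0$, which proves (9). $\square$

### A.3 Proof of Proposition 3

We first record a stability criterion.

**Lemma 6.** *Under a dominant rule, let $z^*$ be a rest point at which the set of alternatives played is $S\neq A$. Let $Z_S$ be the set of states in which only alternatives in $S$ are played. Suppose that $G_C(\pi^*)<0$ for all $C\notin S$ and that $z^*$ uniformly attracts a neighborhood of itself in $Z_S$. Then $z^*$ is asymptotically stable.*

*Proof.* For $C\notin S$ take the vector $\zeta_C$ from Lemma 2, and let $N(z)=\max_{i,\,C\notin S}z_{iC}/\zeta_{iC}$. There is $\gamma<1$ such that $N(z')\le\gamma N(z)$ on every sufficiently small open neighborhood $O$ of $z^*$. Fix such an $O$.

By uniform attraction and continuity, there is a closed ball $\mathcal B$ around $z^*$ such that orbits from $\mathcal B\cap Z_S$ stay in $O$ and converge uniformly. Choose $n\ge1$ such that they lie in the interior of $\mathcal B$ after $n$ rounds.

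By compactness, for small $\eta>0$ every orbit from $\mathcal B_\eta=\mathcal B\cap\{N\le\eta\}$ also stays in $O$ for $n$ rounds and then lies in $\mathcal B$. It is then back in $\mathcal B_\eta$. So such an orbit stays in $O$ forever, and $N(z^t)\to0$.

The limit points of $z^0,z^n,z^{2n},\dots$ form a subset of $\mathcal B\cap Z_S$ that the $n$-round map sends onto itself. By uniform attraction this set is $\{z^*\}$, and so $z^t\to z^*$. $\square$

Take three types with shares $(\frac14,\frac14,\frac12)$. Let $T$ have means $(\frac34,\frac14,\frac14)$ and let $B$ have means $(\frac14,\frac34,\frac14)$.

Proposition 2 gives a rest point $z^*$ for these two alternatives. By uniqueness and symmetry it has $x_T=\frac12$. Let $q^*$ be its average payoff and $\theta^*=\theta(q^*)\in(0,1)$. Define

$$\hat\pi(\theta)=\bigl(\varphi(\theta),\varphi(\theta),\tfrac14\bigr),\qquad\varphi(\theta)=\frac12+\frac\theta{16-8\theta}.$$

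Then $\varphi'>0$, and one checks that

$$\tfrac12(u_{iT}+u_{iB})=\frac1{1-\theta\hat\pi_i(\theta)}.\tag{11}$$

By Lemma 1, $\pi^*=\hat\pi(\theta^*)$. Put $g_i=1-\theta^*\pi_i^*$ and $v=(-g_1,-g_2,g_3)$. Then

$$\mathbb E[v/g]=0,\qquad\mathbb E[v]=\tfrac12(g_3-g_1)>0.$$

For small $\eta>0$, add an alternative $E$ with means

$$p_{iE}=\pi_i^*+\eta v_i-\eta^{3/2}.$$

Give the remaining $m-3$ alternatives mean $\frac18$ for all types. These have $G_C<0$ both at $z^*$ and at the $E$ corner.

*Stability of $z^*$.* For small $\eta$,

$$G_E(\pi^*)=\mathbb E\Bigl[\frac{\eta v-\eta^{3/2}}{g+O(\eta)}\Bigr]=-\eta^{3/2}\,\mathbb E[1/g]+O(\eta^2)<0.$$

By Proposition 2 and Lemma 6, $z^*$ is asymptotically stable.

*Stability of the $E$ corner.* Its payoff vector is $p_E=(p_{iE})_i$. Its average payoff is $q^*+\eta\,\mathbb E[v]-\eta^{3/2}$, which exceeds $q^*$ for small $\eta$. The associated value of $\theta$ is

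$$\tilde\theta=\theta^*+\theta'(q^*)\,\mathbb E[v]\,\eta+O(\eta^{3/2}).$$

By symmetry $G_T(p_E)=G_B(p_E)$. For each $C$ we have $1+\tilde\theta G_C(p_E)=\sum_i\lambda_i(1-\tilde\theta p_{iE})u_{iC}$, with $u_{iC}$ evaluated at $\tilde\theta$. Averaging over $C\in\{T,B\}$ and using (11) gives

$$G_T(p_E)=G_B(p_E)=\mathbb E\Bigl[\frac{\hat\pi(\tilde\theta)-p_E}{1-\tilde\theta\hat\pi(\tilde\theta)}\Bigr]=\frac{\varphi'(\theta^*)\,\theta'(q^*)\,\mathbb E[v]}{2g_1}\,\eta+O(\eta^{3/2}).$$

This is negative for small $\eta$, because $ad>0$ implies $\theta'(q^*)<0$. By Lemma 6 with $S=\{E\}$, the $E$ corner is asymptotically stable as well. $\square$
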